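# ERROR BOUNDS FOR THE OPTIMAL CONTROL / DUAL APPROACH TO A DAM PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a plane dam with a flat base, Lipschitz faces and a measurable permeability lying between two positive constants. For uniformly Lipschitz trial domains, the cost functional and the violation of the state constraint bound the distance between two domains, and between their fluxes, with a Hölder rate. For nonnegative pressures the flux bound is optimal up to a logarithm. If the dam problem has a solution in this class, a penalized dual finite element method converges strongly to it, at an algebraic rate when the permeability has bounded variation.

## 1. Introduction

Water seeps through a dam of permeability $k$ from a reservoir of level $y_1$ to one of level $y_2<y_1$. The wet region $\Omega$ and the piezometric head $u$ satisfy

$$
(1.1)\qquad
\begin{cases}
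\nabla\cdot(k\nabla u)=0 & \text{in }\Omega,\\
u=y_i & \text{on }\Gamma_i,\ i=1,2,\\
u=y & \text{on }\Gamma\cup\Gamma_\sigma,\\
k\,\partial u/\partial\nu=0 & \text{on }\Gamma\cup\Gamma_0,\\
k\,\partial u/\partial\nu\le 0 & \text{on }\Gamma_\sigma .
\end{cases}
$$

Here $\Gamma$ is the free boundary, $\Gamma_\sigma$ is the seepage face and $\Gamma_0$ is the base.

Haslinger, Hoffmann and Mäkinen [**13**] minimize a norm $F$ of the flux through a trial curve $\Gamma$, with the last line of (1.1) as a state constraint. They prove that a minimizer exists (their Theorem 2.1). They also prove that a *subsequence* of discrete minimizers converges to a minimizer, with *weak* convergence of the fluxes (their Theorem 4.2). That theorem omits the state constraint and gives no rate.

For a homogeneous rectangular dam, Baiocchi's transformation [**3**] leads to an obstacle problem, for which error estimates are available [**4**]. For general dams the results known to us are qualitative. Uniqueness is studied in [**6**], [**10**]. Challal and Lyaghfouri [**7**] prove it in a stream function formulation, with no monotonicity assumption on the permeability. Convergence of fixed domain schemes is treated in [**1**], [**15**], and convergence of trial free boundary methods by Suzuki and Tsuchiya [**16**]. Rates for other shape optimization problems are derived in [**8**], [**11**], near an optimum at which the second derivative of the cost is assumed coercive.

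We prove a *global* error bound for $F$, with no smoothness or monotonicity of $k$ and no assumption on second derivatives. The trial curves need not be graphs over the base, nor close to the solution in advance. We deduce strong convergence of the whole sequence of discrete solutions, with a rate and with the state constraint included.

There are two restrictions beyond those of [**13**]. Our domains are uniformly Lipschitz and lie in a dam of the shape described below. In the approximation theorem, (1.1) is assumed to have a solution among them.

The use of the stream function is due to [**13**] and [**7**], and comparison through positive parts goes back to [**6**]. The main new steps are an approximate equation for the positive part of a difference of stream functions (Lemma 3.2) and an estimate of the discharge (Lemma 3.5). The latter is a quantitative form, for measurable coefficients, of Lavrentiev's classical comparison of two flows at a common boundary point.

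## 2. Setting of the problem

The dam is
$$\hat\Omega=\{(x,y):\ 0<y<y_1,\ g_1(y)<x<g_2(y)\},$$
where $g_1<g_2$ are Lipschitz on $[0,y_1]$. Let $0\le y_2<y_1$ and $H=y_1-y_2$. We write $\Gamma_0$ for the base, $\Gamma_1$ for the left face, $A$ for its upper end, and $\Gamma_2$ for the part of the right face with $y\le y_2$. The function $k$ is measurable on $\mathbb R^2$, and $0<k_0\le k\le k_1$.

**Definition 2.1.** A *trial domain* is a Jordan domain $\Omega\subset\hat\Omega$ bounded by $\Gamma_1,\Gamma_0,\Gamma_2$ and two further arcs. The arc $\Gamma_\sigma$, possibly a point, runs up the right face from height $y_2$ to a point $E$. The arc $\Gamma$ joins $E$ to $A$, and meets the base and the faces at no other point.

**Definition 2.2.** For $L\ge1$, the class $\mathcal O_L$ consists of the trial domains with the following properties.

- (O1) An $L$-bi-Lipschitz map takes the closed unit square onto $\overline\Omega$, and its sides onto $\Gamma_0$, $\Gamma_1$, $\Gamma$, $\Gamma_2\cup\Gamma_\sigma$.
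- (O2) In the disc of radius $1/L$ about any boundary point, $\Omega$ is the region below an $L$-Lipschitz graph in suitably rotated coordinates.

On the square we use coordinates $(s_1,s_2)$ with $\Gamma_1=\{s_1=0\}$ and $\Gamma=\{s_2=0\}$.

The state $u\in H^1(\Omega)$ takes the Dirichlet values in (1.1) and satisfies $(k\nabla u,\nabla v)_\Omega=0$ whenever $v=0$ on $\partial\Omega\setminus\Gamma_0$. The flux is $\lambda=k\nabla u$ and the pressure is $p=u-y$. Put $\operatorname{curl}\eta=(\eta_y,-\eta_x)$ and
$$S(\Omega)=\{\eta\in H^1(\Omega):\ \eta=0\text{ on }\Gamma,\ \eta\text{ is constant on }\Gamma_0\}.$$

We extend $\lambda$, $p$ and the elements of $S(\Omega)$ by zero. The last two extensions lie in $H^1(\hat\Omega)$, and the trace of $p$ on $\partial\hat\Omega\setminus\Gamma_0$ does not depend on $\Omega$. With $e=(0,1)$,
$$\lambda=k(\nabla p+1_\Omega\, e)\quad\text{in }\hat\Omega. \tag{2.1}$$
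Norms and scalar products are those of $L^2(\hat\Omega)$, unless a subscript names another set or space.

Define
$$F(\Omega)=\tfrac12\min_{\eta\in S(\Omega)}\|\lambda-\operatorname{curl}\eta\|^2,$$
$$G(\Omega)=\sup\{(\lambda,\nabla v)_\Omega:\ \|\nabla v\|_\Omega\le1,\ v=0\text{ on }\Gamma\cup\Gamma_1\cup\Gamma_2,\ v\ge0\text{ on }\Gamma_\sigma\},$$
and the *residual* $r(\Omega)=\sqrt{2F(\Omega)}+G(\Omega)$. The optimal control problem is

$$(\mathrm P)\qquad \text{minimize }F(\Omega)\text{ over }\Omega\in\mathcal O_L\text{ subject to }G(\Omega)=0.$$

**Remark 2.1.** The space $\operatorname{curl}S(\Omega)$ is the orthogonal complement of the gradients of functions vanishing on $\Gamma_1\cup\Gamma_2\cup\Gamma_\sigma$. Hence $F$ is the cost functional of [**13**]. The equation $G=0$ is the weak form of $\lambda\cdot\nu\le0$ on $\Gamma_\sigma$. We say that $\Omega$ *solves* (1.1) if $r(\Omega)=0$.

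Below, $C$, $c$ and the exponent $a\le1$ are positive and may change from line to line. They depend only on the *data* $\hat\Omega,y_2,k_0,k_1,L$. Primes mark objects belonging to $\Omega'$, and $d_H$ is the Hausdorff distance.

**Theorem 2.1.** *There are $r_0,\alpha,C>0$, depending only on the data, with the following property. Let $0<r\le r_0$, and let $\Omega,\Omega'\in\mathcal O_L$ have residuals at most $r$. Then*
$$\|\lambda-\lambda'\|^2+|\Omega\triangle\Omega'|+d_H(\partial\Omega,\partial\Omega')^2\le Cr^\alpha. \tag{2.2}$$
*If $p,p'\ge0$, which is automatic when $k$ is nondecreasing in $y$, then*
$$\|\lambda-\lambda'\|^2\le Cr\,|\log r|^{3/2}. \tag{2.3}$$

In particular, if (1.1) has a solution in $\mathcal O_L$, it is the only solution of (P). Every feasible domain is then within a power of its cost from that solution.

We shall use three standard tools. "Elliptic equation" means $\nabla\cdot(\mathcal A\nabla f)=0$ with $\mathcal A$ symmetric, measurable, bounded and uniformly elliptic. All constants depend only on the ellipticity or the dilatation.

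- (T1) Solutions obey the interior and boundary Hölder estimates and the Harnack inequality. Nonnegative supersolutions obey the weak Harnack inequality [**12**, Ch. 8]. Gradients satisfy a local $L^q$ estimate for some $q>2$, also when the right side is the divergence of a bounded field [**14**]. Ellipticity is preserved by quasiconformal changes of variables, and by reflection in a segment carrying a zero Dirichlet or natural condition.
- (T2) Let $f_1\ge0$ and $f_2>0$ solve the same elliptic equation in $(-\rho,\rho)\times(0,\rho)$, and let $f_2$ vanish continuously on the bottom. Then $f_1/f_2\ge c\,(f_1/f_2)(0,\rho/2)$ in $(-\rho/2,\rho/2)\times(0,\rho/2)$. This is the boundary Harnack principle [**5**], applied to $f_2$ and a minorant of $f_1$ that vanishes on the bottom.
- (T3) A nonconstant quasiregular map of the unit disc equals $f\circ\phi$, where $f$ is holomorphic and $\phi$ is a unique quasiconformal self-map of the disc fixing $0$ and $1$. Both $\phi$ and $\phi^{-1}$ are Hölder continuous and quasisymmetric. The real part of a quasiregular map solves an elliptic equation [**2**].

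**Lemma 2.1.** *There is $q>2$ such that every $\Omega\in\mathcal O_L$ has*
$$0\le u\le y_1,\qquad \|u\|_{W^{1,q}(\Omega)}\le C,\qquad \|\lambda\|\ge c.$$
*If $k$ is nondecreasing in $y$, then $p\ge0$.*

Proof: The first bound is the maximum principle. By (O1), the Dirichlet data have an extension $\Phi$ with Lipschitz constant at most $C$. Transfer $u-\Phi$ to the square, reflect it in the sides and apply (T1) to get the second bound.

Thus $u$ is uniformly Hölder continuous. It equals $y_1$ on $\Gamma_1$ and $y_2$ at the right end of $\Gamma_0$, so Poincaré's inequality gives the third bound.

Finally, test the state equation with $p^-=\max(-p,0)$. This gives $(k\nabla p^-,\nabla p^-)=\int k\,\partial_yp^-$. Extend $p^-$ by zero to $\{y>0\}$ and integrate by parts on vertical lines. For nondecreasing $k$ the integral is nonpositive. ∎

**Lemma 2.2.** *If $w,\eta\in H^1(\hat\Omega)$, $w=0$ on $\partial\hat\Omega\setminus\Gamma_0$ and $\eta$ is constant on $\Gamma_0$, then*
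$$(\nabla w,\operatorname{curl}\eta)=0. \tag{2.4}$$
*The same holds in a trial domain $\Omega\in\mathcal O_L$. If $\eta\in S(\Omega)$ and $\eta\ge0$ on $\Gamma_\sigma$, then*
$$(k^{-1}\lambda,\operatorname{curl}\eta)\le H\,\eta|_{\Gamma_0}. \tag{2.5}$$

Proof: For Lipschitz $w$, with the boundary oriented counterclockwise,
$$(\nabla w,\operatorname{curl}\eta)=-\oint\eta\,dw. \tag{2.6}$$
This gives (2.4) by density. Consequently
$$(\nabla u,\operatorname{curl}\eta)_\Omega=-\oint\eta\,d\Phi=H\,\eta|_{\Gamma_0}-\int_{\Gamma_\sigma}\eta\,dy,$$
and $y$ increases along $\Gamma_\sigma$. ∎

## 3. Stability analysis

Throughout this section $\Omega,\Omega'$ and $r$ are as in Theorem 2.1, $r_0$ is small, and
$$\delta=r|\log r|.$$
We first attach a positive stream function to each domain.

**Lemma 3.1.** *There is $\psi\in S(\Omega)$, positive in $\Omega$, which solves $\nabla\cdot(k^{-1}\nabla\psi)=0$ with the natural condition on $\Gamma_1\cup\Gamma_2$. With $Q=\psi|_{\Gamma_0}$, it satisfies*
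$$\|\lambda-\operatorname{curl}\psi\|\le C\delta,\qquad c\le Q\le C,\qquad \psi\ge c\operatorname{dist}(\cdot,\Gamma\cup\Gamma_\sigma)^{C}\ \text{ in }\Omega. \tag{3.1}$$
*Moreover, for some $\beta\in(0,1]$ and $C_1\ge1$ depending only on the data,*
$$|p|\le C_1\psi^\beta,\qquad |\{0<\psi<t\}|\le C_1t^\beta\quad(t>0). \tag{3.2}$$

Proof: Let $\mathcal K$ be the cone of $v\in H^1(\Omega)$ with $v=0$ on $\Gamma_1\cup\Gamma_2$ and $v\ge0$ on $\Gamma_\sigma$. Take $v\in\mathcal K$ with $\|\nabla v\|_\Omega\le1$.

In the square, let $t_1,t_2$ be the distances to the sides $\Gamma_2\cup\Gamma_\sigma$ and $\Gamma$. For small $\rho$ put
$$\zeta_i=\frac{t_i}{\max(\rho,t_1+t_2)}\quad(i=1,2),\qquad \zeta_0=1-\zeta_1-\zeta_2 .$$
The mean of $v^2$ over the quarter circle of radius $t\le1$ about the corner $E$ is at most $C\log(2/t)$. Hence $\|\nabla(\zeta_iv)\|_\Omega\le C|\log\rho|$ for $i=0,1,2$. Use Remark 2.1 for $\zeta_1v$, the definition of $G$ for $\zeta_2v$, and Lemma 2.1 for $\zeta_0v$. We obtain
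$$(\lambda,\nabla v)_\Omega\le C\big(\sqrt{2F}+G+\rho^{1-2/q}\big)|\log\rho|\le C\delta$$
on choosing $\rho^{1-2/q}=r$.

The projection of $\lambda$ onto the closed convex cone $\nabla\mathcal K$ therefore has norm at most $C\delta$. The remainder has a nonpositive product with every element of $\nabla\mathcal K$. By Remark 2.1 it equals $\operatorname{curl}\eta$ with $\eta\in S(\Omega)$. By (2.6), $\eta$ is nonincreasing along $\Gamma_\sigma\cup\Gamma$ in the direction of $A$. So $\eta\ge0$ on $\Gamma_\sigma$. Now (2.5) and Lemma 2.1 give $Q:=\eta|_{\Gamma_0}\ge c$, and the trace inequality gives $Q\le C$.

Let $\psi$ minimize $\int_\Omega k^{-1}|\nabla\psi|^2$ subject to $\psi=\eta$ on $\Gamma_0\cup\Gamma\cup\Gamma_\sigma$. Then $\psi\ge0$. Apply (2.5) to $\pm(\eta-\psi)$. It shows that $\lambda$, like $\operatorname{curl}\psi$, is orthogonal to $\operatorname{curl}(\eta-\psi)$ with weight $k^{-1}$. Hence $\|\nabla(\eta-\psi)\|\le C\delta$.

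By the boundary Hölder estimate, $\psi\ge Q/2$ in a fixed neighbourhood of the middle of the side $\Gamma_0$. The function $\min(\psi,Q)$ is a supersolution for all nonnegative test functions vanishing on $\Gamma\cup\Gamma_\sigma$, because it attains its maximum on $\Gamma_0$. It may thus be reflected across the rest of the boundary.

A point at distance $t$ from $\Gamma\cup\Gamma_\sigma$ is joined to that neighbourhood by $C(1+|\log t|)$ overlapping discs, each of radius a small fixed fraction of its distance to $\Gamma\cup\Gamma_\sigma$. The weak Harnack inequality along this chain gives the last bound in (3.1).

Finally, $p$ is Hölder continuous and vanishes on $\Gamma\cup\Gamma_\sigma$, and the $t$-neighbourhood of this arc has area at most $Ct$ in $\hat\Omega$. This gives (3.2). ∎

Put $v=\psi'-\psi$, $w=p'-p$ and $m=1_{\Omega'}-1_\Omega$. Then $w=0$ on $\partial\hat\Omega\setminus\Gamma_0$ and $v=Q'-Q$ on $\Gamma_0$. By (2.1) and (3.1),
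$$\operatorname{curl}v=k(\nabla w+me)+\sigma,\qquad\|\sigma\|\le C\delta. \tag{3.3}$$

**Lemma 3.2.** *There is $W\in H^1(\hat\Omega)$, vanishing on $\partial\hat\Omega\setminus\Gamma_0$, such that*
$$\|\operatorname{curl}v^+-k\nabla W\|_\Omega\le C\kappa,\qquad \kappa=\delta^a. \tag{3.4}$$
*If $p,p'\ge0$, one can take $W=w^+$ and $\kappa=\delta$.*

Proof: Suppose first that $p,p'\ge0$. A point where $v>0$ or $w>0$ lies in $\Omega'$, and a point where $v<0$ or $w<0$ lies in $\Omega$. Thus $m=0$ on $\{vw<0\}$. Applying (2.4) to $(w^+,v^-)$ and $(w^-,v^+)$ gives
$$\int_{\{vw<0\}}\nabla w\cdot\operatorname{curl}v=0 .$$
By (3.3), $\nabla w$ and $\nabla v$ have norm at most $C\delta$ on this set. Almost everywhere on the rest of $\Omega$, the field $\operatorname{curl}v^+-k\nabla w^+$ equals $0$ or $\sigma$. This proves the last assertion.

In general, let $\varepsilon=\sqrt\delta$ and $\rho=C_1\varepsilon^\beta\ge\varepsilon$. Define
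$$\Theta_t=\min(v^+/t,1),\qquad w_1=\max(-\rho,\min(w,\rho)),\qquad w_2=w-w_1 .$$
If $v>0$ and $m\ne0$ at a point, that point lies in $\Omega'\setminus\Omega$, and $(w,v)=(p',\psi')$ there. By (3.2), $m=0$ on
$$J=\{0<v<\varepsilon,\ |w|>\rho\}.$$
The identity $(\nabla w_2,\operatorname{curl}\Theta_\varepsilon)=0$ and (3.3) now give $\|\nabla v\|_J\le C\delta$.

Next multiply (3.3) by $k^{-1}\operatorname{curl}\Theta_\rho$ and use (2.4). This gives
$$\|\nabla v\|_{\{0<v<\rho\}}\le C\big(\delta+|\{0<\psi'<\rho\}|^{1/2}\big)\le C(\delta+\rho^{\beta/2}).$$

Set $W=\Theta_\rho w_1+\Theta_\varepsilon w_2$. Then $W=0$ where $v\le0$ and $W=w$ where $v\ge\rho$. Since $m=0$ on $\Omega\cap\{v>0\}$, the field in (3.4) is $0$ or $\sigma$ on these two parts of $\Omega$. On the remaining part, (3.3) and the boundedness of $w$ give
$$|\nabla W|\le C\big(|\sigma|+|\nabla v|+\varepsilon^{-1}|\nabla v|\,1_J\big).$$
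The norm in (3.4) is therefore at most $C(\delta/\varepsilon+\rho^{\beta/2})\le C\delta^a$. ∎

**Lemma 3.3.** *Let $Q'=(1+\tau)Q$ with $\tau\ge0$. Then*
$$\|\nabla v\|^2\le C(\tau+\kappa),\qquad \|((1+\tau)\psi-\psi')^+\|\le C\sqrt\kappa. \tag{3.5}$$

Proof: From (3.4) and (2.4),
$$|(k^{-1}\nabla v^+,\nabla\eta)|\le C\kappa\|\nabla\eta\|\qquad\forall\eta\in S(\Omega). \tag{3.6}$$
Use (3.6) with $\eta=\psi$, and use (2.5), (3.1) in $\Omega'$ with $v^+\in S(\Omega')$. We get
$$(k^{-1}\nabla v^+,\nabla v^+)=(k^{-1}\nabla\psi',\nabla v^+)-(k^{-1}\nabla\psi,\nabla v^+)\le H(Q'-Q)^++C\kappa .$$
Exchanging the domains gives $\|\nabla v^-\|^2\le C\kappa$. The first estimate follows.

The function $\eta=(\tau\psi-v^+)^+$ belongs to $S(\Omega)$ and vanishes on $\Gamma_0$. By (2.5), (3.1) and (3.6),
$$(k^{-1}\nabla\eta,\nabla\eta)=\tau(k^{-1}\nabla\psi,\nabla\eta)-(k^{-1}\nabla v^+,\nabla\eta)\le C\kappa\|\nabla\eta\|.$$
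Since $((1+\tau)\psi-\psi')^+\le\eta+v^-$, Poincaré's inequality gives the second estimate. ∎

It remains to bound $\tau$. Here we use the fact that both curves start at $A$. Write $d=y_1-y$ for the depth. "Near $A$" will mean in a disc about $A$ whose radius depends only on the data and may be reduced finitely many times.

By Lemma 3.1 there is $U\in H^1(\Omega)$ with $\nabla U=-k^{-1}\operatorname{curl}\psi$ and $U=0$ on $\Gamma_1$. Put $Z=U+i\psi$.

**Lemma 3.4.** *Near $A$, $Z$ is a homeomorphism of $\overline\Omega$ into the closed first quadrant, quasiconformal in the variable $x+id$. It maps $\Gamma$ into the real axis and $\Gamma_1$ into the imaginary axis, and its image contains a quarter disc of fixed radius. Both $Z$ and $Z^{-1}$ are uniformly Hölder continuous. For points of $\overline\Omega$ near $A$,*
$$|X-Y_1|\le M|X-Y_2|\ \Longrightarrow\ |Z(X)-Z(Y_1)|\le C_M|Z(X)-Z(Y_2)|. \tag{3.7}$$
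*Moreover, $|U-d|\le C\delta^a$ on $\Gamma$ near $A$.*

Proof: The equations $\psi_d=kU_x$ and $\psi_x=-kU_d$ show that $Z$ is quasiregular in $x+id$, and hence in $s=s_1+is_2$. Extend it to $|s|<1$ by $Z(\bar s)=\overline{Z(s)}$ and $Z(-\bar s)=-\overline{Z(s)}$. Write $Z=f\circ\phi$ as in (T3). By uniqueness, $\phi$ commutes with conjugation.

Thus $f(\zeta)=\sum_{n\ge1}b_n\zeta^n$ has real coefficients, and $\operatorname{Im}f>0$ in the upper half disc. The inequality $|\sin n\vartheta|\le n\sin\vartheta$ on $(0,\pi)$ gives Rogosinski's bound $|b_n|\le nb_1$. Local boundedness of $\psi$ gives $b_1\le C$. The lower bound (3.1) at $s=(1+i)/2$ gives $b_1\ge c$.

For $|\zeta|\le1/10$ we have $|f'(\zeta)-b_1|\le\frac35b_1$, so $f$ is uniformly bi-Lipschitz there. The mapping properties now follow from (T3) and the two symmetries.

The function $U-(y_1-u)$ vanishes on $\Gamma_1$, and its gradient has norm at most $C\delta$. It is uniformly Hölder continuous near $A$. Interpolation between the $L^2$ and Hölder bounds shows that it is at most $C\delta^a$ in modulus there. On $\Gamma$ we have $y_1-u=d$. ∎

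**Lemma 3.5.** *In the situation of Lemma 3.3, $\tau\le C\delta^a$.*

Proof: The zero extensions of $\psi,\psi'$ are uniformly Hölder continuous near $A$. By (3.5), interpolation and Lemma 3.4, we can fix $\varepsilon=C\delta^a$ such that, near $A$,
$$\psi'\ge(1+\tau)\psi-\varepsilon,\qquad |U-d|\le\varepsilon\ \text{ on }\Gamma,\qquad|U'-d|\le\varepsilon\ \text{ on }\Gamma'. \tag{3.8}$$
Since $Z^{-1}$ is Hölder continuous, also $|U-d|\le C\delta^a$ at the points of $\overline\Omega$ near $A$ where $\psi\le\varepsilon$.

*Step 1.* Let $X,Y\in\overline\Omega$ and $X'\in\Gamma'$ be near $A$, with $|X-X'|=|X-Y|$. We claim that
$$U'(X')\le U(X)+C|Z(Y)-Z(X)|+C\delta^a. \tag{3.9}$$
It suffices to find $X_1\in\overline\Omega$ with
$$\psi(X_1)\le\varepsilon,\qquad d(X_1)\ge d(X'),\qquad|X_1-X|\le C|X'-X|.$$
Indeed, then $U'(X')\le U(X_1)+C\delta^a$, and (3.7) applies.

If $X'\in\overline\Omega$, take $X_1=X'$ and use (3.8). Otherwise $X'$ lies above the graph given by (O2) at $A$. Move it down the axis of those coordinates to a point $X_1$ of the graph. Then $|X_1-X'|\le C\operatorname{dist}(X',\Omega)\le C|X'-X|$.

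A short segment from $A$ in the same direction lies in $\Omega\subset\{d>0\}$, so the motion increases $d$. It does not meet $\Gamma_1$ before $X_1$, and hence stays in the closed dam. In a neighbourhood of each point of $\Gamma_1\setminus\{A\}$ the sets $\Omega$ and $\hat\Omega$ coincide. Therefore $X_1\in\Gamma$, and the claim is proved.

*Step 2.* There is $\varepsilon_1=C\delta^a\ge\varepsilon$ such that, near $A$,
$$U'\le U+C\psi'+\varepsilon_1\ \text{ on }\{\psi\ge2\varepsilon\},\qquad \psi'\le C\psi+\varepsilon_1\ \text{ on }\Gamma_1. \tag{3.10}$$

On $\{\psi\ge2\varepsilon\}$ we have $\psi'\ge\psi/2>0$, so this set lies in $\overline{\Omega'}\setminus\Gamma'$. Given $X$ in it, let $X'$ be a nearest point of $\Gamma'$. Then $|X-X'|\le|X-A|$. Moving upwards from $Z(X)$ in the $Z$-plane, we find $Y$ with
$$U(Y)=U(X),\qquad\psi(Y)>\psi(X),\qquad|Y-X|=|X'-X|.$$
Thus $|Z(Y)-Z(X)|\le2\psi'(Y)$.

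Let $X''\in\Gamma'$ satisfy $Z'(X'')=U'(X)$. Neither $X'$ nor $Y$ is farther from $X$ than $X''$. So (3.7) for $Z'$ gives
$$|Z'(X')-Z'(X)|+|Z'(Y)-Z'(X)|\le C\psi'(X).$$
With (3.9), this is the first inequality in (3.10).

For $Y\in\Gamma_1$, choose $X'\in\Gamma'$ with $|X'-A|=|Y-A|$. Then $\psi'(Y)\le CU'(X')$ by (3.7). The second inequality follows from (3.9) with $X=A$.

*Step 3.* Use $z=z_1+iz_2=Z-2i\varepsilon$ as the independent variable. Fix a small $\rho_0$ depending only on the data, and put
$$\rho_j=2^{-j}\rho_0,\qquad t_j=\inf_{(0,\rho_j)^2}\psi'/z_2 .$$
By (3.8), $t_j\ge1+\tau$. The second inequality in (3.10), at $z=i\rho_j$, gives $t_j\le C$ when $\rho_j\ge\varepsilon_1$. We show that
$$t_{j+1}-1\ge(1+c)(t_j-1)\qquad\text{whenever }\tau\rho_j\ge4\varepsilon_1. \tag{3.11}$$

Let $g=Z'-t_jz$ on $(0,\rho_j)^2$. In the original variables, $\operatorname{curl}\operatorname{Im}g=-k\nabla\operatorname{Re}g$. Hence $g$ is quasiregular in $z$, with dilatation bounded by the data. Also $\operatorname{Im}g\ge0$, and $\operatorname{Re}g=0$ on $z_1=0$. Reflect $g$ across that side.

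On $z_2=0$ we have $\operatorname{Im}g=\psi'$, so (3.10) gives
$$(t_j-1)z_1\le C\operatorname{Im}g-\operatorname{Re}g+\varepsilon_1\qquad(0\le z_1\le\rho_j).$$
Thus $|g|\ge\mu:=c(t_j-1)\rho_j$ on the real segment $[\rho_j/2,\rho_j]$. The function
$$f=\operatorname{Re}\frac{g}{g+i\mu}=\frac{|g|^2+\mu\operatorname{Im}g}{|g+i\mu|^2}$$
solves an elliptic equation by (T3). It satisfies $0\le f\le|g|/\mu$, and $f\ge\frac12$ on that segment. By (T1), $f(i\rho_j/2)\ge c$. Since $g$ is purely imaginary at this point, $\operatorname{Im}g(i\rho_j/2)\ge c\mu$.

Both $\operatorname{Im}g$ and $z_2$ solve the equation of Lemma 3.1, transferred to the $z$-plane and reflected evenly. By (T2), $\operatorname{Im}g\ge c(t_j-1)z_2$ in $(0,\rho_{j+1})^2$. This is (3.11).

If $\tau\le4\sqrt{\varepsilon_1}$, the lemma holds. Otherwise iterate (3.11) up to the last $j$ with $\rho_j\ge\sqrt{\varepsilon_1}$. We get $(1+c)^j\tau\le C$ and $2^{-j}\le C\sqrt{\varepsilon_1}$. Hence $\tau\le C\delta^a$. ∎

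**Lemma 3.6.** *If in addition $p,p'\ge0$, then $\tau\le C\delta|\log\delta|^{1/2}$.*

Proof: For small $\rho$, define on $\Omega$
$$\xi_0=\frac{(1-s_1)s_2}{\max(\rho,s_1+s_2)} .$$
It vanishes on $\Gamma\cup\Gamma_\sigma\cup\Gamma_2$ and equals $\min(s_2/\rho,1)$ on $\Gamma_1$. Let $\xi\ge0$ minimize $\int_\Omega k|\nabla\xi|^2$ with these boundary values. Then $\|\nabla\xi\|_\Omega^2\le C|\log\rho|$.

For $t>0$, the function $(\xi-tw^+)^+$ is a competitor. Its energy is at most that of $\xi-tw^+$. Letting $t\to0$ gives $(k\nabla\xi,\nabla w^+)_\Omega\le0$. By Lemma 3.2,
$$(\nabla\xi,\operatorname{curl}v^+)_\Omega\le C\delta|\log\rho|^{1/2}.$$
By (2.4) and (2.6), the left side equals
$$-\oint v^+d\xi_0=\tau Q-\frac1\rho\int_0^\rho v^+(0,s_2)\,ds_2\ge\tau Q-C\rho^a.$$
Here we used $v^+\le\psi'$ and the Hölder continuity of $\psi'$ at $A$. Choose $\rho^a=\delta$. ∎

**Proof of Theorem 2.1:** We may assume $Q'\ge Q$. Lemmas 3.3 and 3.5 give $\|\nabla v\|^2\le C\delta^a$. By (3.1), the same bound holds for $\|\lambda-\lambda'\|^2$.

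On $\Omega\triangle\Omega'$, $|v|$ equals whichever of $\psi,\psi'$ is positive. Thus (3.2) gives
$$|\Omega\triangle\Omega'|\le Ct^\beta+t^{-2}\|v\|^2\le C\delta^a$$
when $t$ is a suitable power of $\delta$.

Suppose a point of one boundary is at distance at least $t$ from the other, where $t\le1/L$. Then (O2) gives $|\Omega\triangle\Omega'|\ge ct^2$. This completes (2.2).

If $p,p'\ge0$, Lemmas 3.3 and 3.6 with $\kappa=\delta$ give (2.3). The sufficient condition on $k$ is in Lemma 2.1. ∎

## 4. Approximation of (P)

Let $\hat\Omega$ be polygonal, and let $\mathcal O_h\subset\mathcal O_L$ be a family of polygonal trial domains, $0<h\le1/4$. Each carries a triangulation with diameters at most $h$ and angles at least $\vartheta_0>0$. The ends of the boundary parts are nodes. Constants may now also depend on $\vartheta_0$.

As in [**13**], let $K_h$ consist of the curls of continuous piecewise linear functions that are constant on $\Gamma_0$. The discrete flux $\lambda_h\in K_h$ solves
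$$(k^{-1}\lambda_h,\mu_h)_{\Omega_h}=(\nabla\Phi,\mu_h)_{\Omega_h}\qquad\forall\mu_h\in K_h,$$
and is extended by zero. By (2.4), it is the projection of $\lambda(\Omega_h)$ onto $K_h$ with weight $k^{-1}$. Define
$$F_h(\Omega_h)=\tfrac12\min\{\|\lambda_h-\mu_h\|^2_{\Omega_h}:\ \mu_h\in K_h,\ \mu_h\cdot\nu=0\text{ on }\Gamma\},$$
$$\Pi_h(\Omega_h)=\tfrac12\min\{\|\lambda_h-\mu_h\|^2_{\Omega_h}:\ \mu_h\in K_h,\ \mu_h\cdot\nu\le0\text{ on }\Gamma_\sigma\}.$$
The first is the discrete cost of [**13**]. The second penalizes the state constraint and is computed by a quadratic program. The discrete problem is

$$(\mathrm P_h)\qquad\text{minimize }F_h+\Pi_h\text{ over }\mathcal O_h .$$

No penalty parameter has to tend to zero. The rates will be expressed through
$$\theta=\theta(h)=h+\sup_{|b|\le h}\|k(\cdot+b)-k\|_{L^1(\hat\Omega)} .$$
Always $\theta\to0$ as $h\to0$, and $\theta=O(h)$ if $k\in BV_{\rm loc}(\mathbb R^2)$. Let $I_h$ denote nodal interpolation, and fix $q_1=1+q/2\in(2,q)$.

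**Lemma 4.1.** *For $\Omega\in\mathcal O_L$, $\Omega_h\in\mathcal O_h$ and $\eta\in W^{1,q_1}(\Omega_h)$,*
$$\|\nabla(\eta-I_h\eta)\|_{\Omega_h}\le C\|\operatorname{curl}\eta-\lambda(\Omega)\|_{L^{q_1}(\Omega_h)}+C\theta^a. \tag{4.1}$$
*In particular,*
$$\|\lambda_h-\lambda(\Omega_h)\|\le C\theta^a. \tag{4.2}$$

Proof: Let $|b|\le h$, and let a subscript $b$ denote translation. Take a cutoff $\zeta$ in $\Omega$ that is $0$ within $\sqrt h$ of $\partial\Omega$ and $1$ beyond distance $2\sqrt h$. On its support,
$$\nabla\cdot(k\nabla(u_b-u))=-\nabla\cdot((k_b-k)\nabla u_b).$$
Testing with $\zeta^2(u_b-u)$ and using Lemma 2.1 gives
$$\|\zeta\nabla(u_b-u)\|\le C(\theta^{1/2-1/q}+\sqrt h).$$
The remaining boundary strip has area at most $C\sqrt h$, and $\lambda$ is bounded in $L^q$. Hence $\|\lambda_b-\lambda\|_{L^2(\mathbb R^2)}\le C\theta^a$. By interpolation, a bound of the same form holds in $L^{q_1}$.

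The mollification $\bar\lambda$ of $\lambda$ at scale $h$ therefore satisfies
$$\|\lambda-\bar\lambda\|_{L^{q_1}}+h\|\nabla\bar\lambda\|_{L^{q_1}}\le C\theta^a.$$
On a triangle $T$, $I_h$ reproduces affine functions and is stable in the $W^{1,q_1}$ seminorm, because $q_1>2$. Poincaré's inequality gives
$$\|\nabla(\eta-I_h\eta)\|_{L^{q_1}(T)}\le C\|\operatorname{curl}\eta-\bar\lambda\|_{L^{q_1}(T)}+Ch\|\nabla\bar\lambda\|_{L^{q_1}(T)}.$$
Summation proves (4.1). For (4.2), take $\Omega=\Omega_h$ and let $\eta$ be a stream function of $\lambda(\Omega_h)$. ∎

**Lemma 4.2.** *Let $\Omega^*\in\mathcal O_L$ solve (1.1), and let $\Omega^\circ\in\mathcal O_h$ satisfy $d_H(\Gamma^\circ,\Gamma^*)\le Lh$. Then $F_h(\Omega^\circ)+\Pi_h(\Omega^\circ)\le C\theta^a$.*

Proof: We have $\lambda^*=\operatorname{curl}\psi^*$ with $\psi^*\in S(\Omega^*)\cap W^{1,q}(\hat\Omega)$. Since $G(\Omega^*)=0$, $\psi^*$ is nonincreasing along the right face above $y_2$.

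Put $\eta=(\psi^*-t)^+$, where $t=Ch^{1-2/q}$ is large enough that $\eta=0$ on $\Gamma^\circ$. Applying (2.5) to $\min(\psi^*,t)$ gives $\|\operatorname{curl}\eta-\lambda^*\|^2\le Ct$. Interpolation and (4.1) yield $\|\nabla(\eta-I_h\eta)\|_{\Omega^\circ}\le C\theta^a$.

Nodal interpolation preserves monotonicity along the boundary. So $\operatorname{curl}I_h\eta$ is admissible in both $F_h$ and $\Pi_h$. In view of (4.2), it remains to prove $\|\lambda^\circ-\operatorname{curl}\eta\|_{\Omega^\circ}\le Ch^a$.

Let $\zeta=\min(1,\operatorname{dist}(\cdot,\Gamma^\circ)/h)$ and
$$\bar u=\zeta(y+p^*)+(1-\zeta)\Phi^\circ .$$
This function has the Dirichlet values of $u^\circ$. By (2.4) and the state equation, $\nabla(\bar u-u^\circ)$ is orthogonal to $\lambda^\circ-\operatorname{curl}\eta$. This gives the Prager–Synge inequality
$$\|\lambda^\circ-\operatorname{curl}\eta\|_{\Omega^\circ}\le C\|k\nabla\bar u-\operatorname{curl}\eta\|_{\Omega^\circ}.$$

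The strip $N=\Omega^\circ\cap\{\zeta<1\}$ has area at most $Ch$, and $|\Phi^\circ-y|\le Ch$ on it. Cover $N$, with bounded overlap, by discs of radius $Ch$ that meet $\Gamma^*$. Morrey's inequality, applied to a $W^{1,q}(\mathbb R^2)$ extension of $p^*$, gives $\|p^*\|_{L^q(N)}\le Ch$. Therefore
$$\|\nabla(\bar u-y-p^*)\|_{\Omega^\circ}\le Ch^{1/2-1/q}.$$

By (2.1), $k\nabla(y+p^*)-\lambda^*$ is bounded and vanishes in $\Omega^*$. The part $\{s_2>Ch\}$ of $\Omega^\circ$ is connected, avoids $\Gamma^*$ and borders on $\Gamma_0$, so it lies in $\Omega^*$. Thus $|\Omega^\circ\setminus\Omega^*|\le Ch$. Combining these bounds proves the lemma. ∎

**Theorem 4.1.** *Suppose that $\Omega^*\in\mathcal O_L$ solves (1.1). For $\Omega_h\in\mathcal O_h$ put*
$$\mathcal E(\Omega_h)=\|\lambda_h-\lambda^*\|^2+|\Omega_h\triangle\Omega^*|+d_H(\partial\Omega_h,\partial\Omega^*)^2 .$$
*There are $C,\gamma>0$, depending only on the data and $\vartheta_0$, such that the following hold.*

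*(i) Every $\Omega_h\in\mathcal O_h$ satisfies*
$$\mathcal E(\Omega_h)\le C\big(F_h(\Omega_h)+\Pi_h(\Omega_h)+\theta\big)^\gamma .$$
*This remains true with $\Pi_h$ replaced by $\|[\lambda_h\cdot\nu]^+\|_{L^2(\Gamma_\sigma)}^2$.*

*(ii) Assume that $\mathcal O_h$ contains a domain whose curve $\Gamma$ is within Hausdorff distance $Lh$ of $\Gamma^*$. Then every solution $\Omega_h^*$ of $(\mathrm P_h)$ satisfies*
$$\mathcal E(\Omega_h^*)\le C\theta(h)^\gamma .$$
*In particular, the error is $O(h^\gamma)$ for $k\in BV_{\rm loc}$. If $G=0$ throughout $\mathcal O_h$, the same holds for minimizers of $F_h$ alone.*

Proof: For $\mu_h\in K_h$ and $v$ as in the definition of $G$,
$$(\mu_h,\nabla v)_{\Omega_h}=\int_{\Gamma_\sigma}v\,\mu_h\cdot\nu\,ds.$$
With (4.2) and the trace inequality, this gives
$$G(\Omega_h)\le\min\big\{\sqrt{2\Pi_h},\ C\|[\lambda_h\cdot\nu]^+\|_{L^2(\Gamma_\sigma)}\big\}+C\theta^a .$$
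Likewise $\sqrt{2F(\Omega_h)}\le\sqrt{2F_h}+C\theta^a$.

If the resulting bound for $r(\Omega_h)$ is at most $r_0$, then (i) follows from Theorem 2.1 and (4.2). Otherwise it holds because $\mathcal E\le C$.

By Lemma 4.2, the minimal discrete cost is at most $C\theta^a$, and (ii) follows. When $G=0$ on $\mathcal O_h$, only the bound for $F_h$ is needed. ∎

**Remark 4.1.** The last case of (ii) is the discrete problem of [**13**, Theorem 4.2], in the situation where the constraint holds automatically. Part (i) also bounds the error by the $L^2$-penalized cost $F_{h,\varepsilon}$ of [**13**], for any $\varepsilon\le1$ and at any admissible iterate of an optimization algorithm. We do not claim an a priori rate for that penalty.

**Remark 4.2.** The translation estimate in Lemma 4.1 makes $\{\lambda(\Omega):\Omega\in\mathcal O_L\}$ precompact in $L^2$. By (4.2), weakly convergent sequences of discrete fluxes with $h\to0$ therefore converge strongly. This holds even if (1.1) has no solution in $\mathcal O_L$.

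## 5. An example

**Example 5.1.** The power of $r$ in (2.3) cannot be raised. Let $k=1$ and let $\hat\Omega$ be a rectangle. Then (1.1) has a solution $\Omega^*$ whose free boundary is analytic, decreasing and concave [**3**], [**9**]. In particular $\Omega^*$ is convex. Choose an interior point $X_0$ of $\Gamma^*$ with nonzero slope. Since $u^*=y$ on $\Gamma^*$, we have $|\lambda^*|\ge c$ in $\Omega^*$ near $X_0$.

Let $\zeta\ge0$ be smooth and supported near $X_0$, with $\zeta(X_0)>0$. Put $T_t=\mathrm{id}-t\zeta e$ and $\Omega_t=T_t(\Omega^*)$. For small $t\ge0$ these domains lie in one class $\mathcal O_L$. The functions
$$\bar u=y+p^*\circ T_t^{-1},\qquad\eta=\psi^*\circ T_t^{-1}$$
satisfy $\|\nabla\bar u-\operatorname{curl}\eta\|_{\Omega_t}\le Ct$. As in Lemma 4.2, it follows that $\|\lambda(\Omega_t)-\operatorname{curl}\eta\|\le Ct$.

Moreover $\eta\in S(\Omega_t)$, and $\eta=\psi^*$ on $\Gamma_\sigma$. Hence $r(\Omega_t)\le Ct$. On the other hand,
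$$\|\lambda(\Omega_t)-\lambda^*\|^2\ge\int_{\Omega^*\setminus\Omega_t}|\lambda^*|^2\ge ct .$$

## 6. Conclusions

On uniformly Lipschitz trial domains, the cost functional and the violation of the state constraint give a global error bound for every measurable permeability between two positive constants. When the dam problem has a solution in this class, the bound yields strong convergence of the dual method with a rate. The exponents $\alpha$ and $\gamma$ come from elliptic regularity constants and are not explicit. We do not know whether the logarithm in (2.3) is necessary.

## References

1. H. W. Alt, *Numerical solution of steady-state porous flow free boundary problems*, Numer. Math. **36** (1980), 73–98.
2. K. Astala, T. Iwaniec and G. Martin, "Elliptic partial differential equations and quasiconformal mappings in the plane," Princeton University Press, 2009.
3. C. Baiocchi, *Su un problema di frontiera libera connesso a questioni di idraulica*, Ann. Mat. Pura Appl. **92** (1972), 107–127.
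4. F. Brezzi and L. A. Caffarelli, *Convergence of the discrete free boundaries for finite element approximations*, RAIRO Anal. Numér. **17** (1983), 385–395.
5. L. Caffarelli, E. Fabes, S. Mortola and S. Salsa, *Boundary behavior of nonnegative solutions of elliptic operators in divergence form*, Indiana Univ. Math. J. **30** (1981), 621–640.
6. J. Carrillo and M. Chipot, *On the dam problem*, J. Differential Equations **45** (1982), 234–271.
7. S. Challal and A. Lyaghfouri, *A new formulation of the dam problem*, European J. Appl. Math. **16** (2005), 583–599.
8. K. Eppler, H. Harbrecht and R. Schneider, *On convergence in elliptic shape optimization*, SIAM J. Control Optim. **46** (2007), 61–83.
9. A. Friedman, "Variational principles and free-boundary problems," Wiley, New York, 1982.
10. A. Friedman and S.-Y. Huang, *The inhomogeneous dam problem with discontinuous permeability*, Ann. Scuola Norm. Sup. Pisa (4) **14** (1987), 49–77.
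11. I. Fumagalli, N. Parolini and M. Verani, *Shape optimization for Stokes flow: a reference domain approach*, arXiv:1403.3540.
12. D. Gilbarg and N. S. Trudinger, "Elliptic partial differential equations of second order," 2nd ed., Springer, Berlin, 1983.
13. J. Haslinger, K.-H. Hoffmann and R. A. E. Mäkinen, *Optimal control/dual approach for the numerical solution of a dam problem*, Adv. Math. Sci. Appl. **2** (1993), 189–213.
14. N. G. Meyers, *An $L^p$-estimate for the gradient of solutions of second order elliptic divergence equations*, Ann. Scuola Norm. Sup. Pisa (3) **17** (1963), 189–206.
15. P. Pietra, *An up-wind finite element method for a filtration problem*, RAIRO Anal. Numér. **16** (1982), 463–481.
16. T. Suzuki and T. Tsuchiya, *Convergence analysis of trial free boundary methods for the two-dimensional filtration problem*, Numer. Math. **100** (2005), 537–564.
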